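\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\DeclareMathOperator{\vol}{Vol}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Topological Lower Bounds for Low Dimensional\\ Volume Respecting Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much must a $1$-Lipschitz map of an $n$-point Euclidean set into $\RR^d$ shrink the normalized volume of some $k$-point subset? A Gaussian projection loses a factor of at most $n^{k/((k-1)(d-k+2))}$, up to a logarithmic term. We prove that in the worst case no map, linear or not, improves this exponent by more than a factor $1+o(1)$, provided that $d\to\infty$ and $(d-k)/\sqrt d\to\infty$. The exponent is exactly optimal when $k\le d+1$ is even and divides $d+2$. We also show that for every $d\ge 8$, Zouzias's distortion bound $n^{2/d+o(1)}$ for subsets of size up to $\lfloor d/2\rfloor$ does not extend to subsets of size up to $\lfloor d/2\rfloor+6$. The main tool is a theorem of van Kampen--Flores type that forces many linear dependences on the same set of points.
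\end{abstract}

\section{Introduction}
By the Johnson--Lindenstrauss lemma~\cite{jl}, logarithmically many dimensions suffice to keep the distances among $n$ Euclidean points almost unchanged. In a fixed dimension $d\ge3$ the loss becomes polynomial. Matou\v{s}ek~\cite{mat90} showed that distortion $n^{2/d+o(1)}$ is always achievable, and that some sets require $\Omega(n^{1/\lceil d/2\rceil})$. Zouzias~\cite{zou10} extended the upper bound from distances to volumes. For an affinely independent set $S$ of $k\ge2$ points and a map $f$, write
\[
 \rho_f(S)=\left(\frac{\vol(f(S))}{\vol(S)}\right)^{\frac1{k-1}},
\]
where $\vol$ is the $(k-1)$-dimensional volume of the convex hull. For $3\le d=O(\log n)$, he obtained a linear map with $1\le\rho_f(S)\le O(n^{2/d}\sqrt{\log n\log\log n})$ for all such subsets of size at most $\lfloor d/2\rfloor$.

The restriction on the size comes from a union bound, in which subsets of size $k$ cost the exponent
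\[
 h(d,k)=\frac{k}{(k-1)(d-k+2)} .
\]
For $2\le k\le d+1$ this function is convex in $k$, and it is at most $2/d$ exactly when $k\le d/2+1$. We ask whether the function $h$, and the threshold at $d/2$, are limitations of random projections or of all maps.

We make the task of the map as easy as we can. Let $D(n,d,k)$ be the infimum of the numbers $D$ such that every $n$-point Euclidean set has a $1$-Lipschitz map $f$ into $\RR^d$ with $\rho_f(S)\ge1/D$ for every affinely independent subset $S$ of size $k$. The map need not be linear, and it may enlarge thin simplices by any factor. This one-sided requirement follows Feige's volume respecting embeddings~\cite{feige}. If $1\le\rho_f\le D$ for all sizes up to $k$, as in~\cite{zou10}, then $f/D$ meets it. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa>0$ with the following property. For every $\varepsilon\in(0,1)$ there is $d_0$ such that for all $d\ge d_0$, $2\le k\le d+1$ and $n\ge4k$,
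\[
 \kappa\, n^{\frac{(1-\varepsilon)k}{(k-1)(d-k+2+\sqrt{2k})}}\ \le\ D(n,d,k)\ \le\ 2e\left(1+3\sqrt{\tfrac{\ln n}{d}}\right) n^{\frac{k}{(k-1)(d-k+2)}} .
\]
\end{theorem}

The two exponents agree up to a factor $1+o(1)$ whenever $d\to\infty$ and $(d-k)/\sqrt d\to\infty$. The new part is the lower bound. The upper bound is a tightening of Zouzias's argument, and it holds for every $d$, in the two-sided sense, and for all sizes at once (Theorem~\ref{thm:upper}). So for fixed $\alpha\in(0,1)$ and $d\to\infty$, the best exponent of $n$ for preserving all subsets of size up to $\alpha d$ is, in either sense,
\[
 \frac{1+o(1)}{d}\,\max\left\{2,\ \frac1{1-\alpha}\right\}.
\]
We also have two statements that do not need $d$ to be large.

\begin{theorem}\label{thm:exact}
With the same constant $\kappa$, the following hold.
\begin{enumerate}
\item[(a)] If $2\le k\le d+1$ is even and divides $d+2$, then $D(n,d,k)\ge\kappa\, n^{h(d,k)}$ for all $n\ge4k$.
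\item[(b)] For every $d\ge8$ there are $k\le\min\{d+1,\lfloor d/2\rfloor+6\}$ and $\gamma>2/d$ such that $D(n,d,k)\ge\kappa\, n^{\gamma}$ for all $n\ge4k$. If $d\equiv2\pmod 4$, one can take $k=d/2+3$.
\end{enumerate}
\end{theorem}

Thus for $d\ge8$ the size $\lfloor d/2\rfloor$ in Zouzias's theorem can be raised by one, but not by six.

\medskip\noindent\textbf{Remark:} In all our lower bounds, the subset that gets crushed is a \emph{regular} simplex whose side equals the diameter of the point set. So it does not help to ignore small or badly shaped simplices.

The results also apply to general metric spaces. Feige defines the volume of a finite metric space as the supremum of the volumes of its $1$-Lipschitz Euclidean images. For a Euclidean set this is at least the usual volume, so our lower bounds remain valid. Conversely, every $n$-point metric space has a $1$-Lipschitz map into Hilbert space that loses only $O(\log n)$ in normalized volume, for all sizes~\cite[Theorem~1.5]{klmn}. Our upper bound therefore holds for all metric spaces with an extra factor $O(\log n)$.

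\medskip
We know of two earlier sources of lower bounds in this setting. The first is Matou\v{s}ek's theorem, which concerns pairs and gives no exponent above $2/d$. For fixed even $d$ it is the case $k=2$ of Theorem~\ref{thm:exact}(a). The second is Heilbronn's problem, applied to the image of $n$ equidistant points. Zakharov~\cite{zakharov} finds, among any $n$ points of $[0,1]^d$, a $k$-point simplex of volume $O_d(n^{-\beta})$ with $\beta=\ln\frac{d+2}{d-k+2}-O(1)$; for $k=d+1$ he gets $\beta=\ln d-6$. In Lipschitz images of our sets, Theorem~\ref{thm:main} gives $\beta=(1-\varepsilon)k/(d-k+2+\sqrt{2k})$, which is about $\sqrt{d/2}$ for $k=d+1$. Our sets are not equidistant, so this says nothing new about Heilbronn's problem itself. We do not determine the asymptotic exponent when $d-k=O(\sqrt d)$, nor the exact exponent for general fixed $d$ and $k$.

As in~\cite{mat90}, our point sets are fine nets of simplicial complexes. If the complex has dimension $m$, each affine dependence that topology forces on the images of $k$ points contributes a factor of about $n^{-1/m}$ to the volume. A single dependence thus gives no more than a factor $1/n$, and for $k$ well above $d/2$ we need many dependences on the \emph{same} $k$ points. Theorem~\ref{thm:corank} provides them. Forcing one dependence is the classical subject of $k$-regular maps~\cite{brs}. We borrow from that subject the use of characteristic classes of the permutation bundle, due to Cohen and Handel~\cite{ch} and developed for odd primes in~\cite{bclz}. Our configuration space is the one used by \v{Z}ivaljevi\'c and Vre\'cica for the colored Tverberg theorem~\cite{zv}.

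\section{Preliminaries and Technical Lemmas}\label{sec:prelim}
It is easier to work with parallelepipeds than with simplices. We write $\|v_1\wedge\dots\wedge v_k\|$ for the $k$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_k$. It is at most $\prod_i\|v_i\|$.

A \emph{positive set} is a finite set of unit vectors with nonnegative coordinates, in any dimension. Its diameter is at most $\sqrt2$. A map $F$ into $\RR^L$ is \emph{tame} if it is $1$-Lipschitz and $\|F(x)\|\le2$ for all $x$. For $1\le k\le L$ and $N\ge k$, let $W(N,L,k)$ be the infimum of the numbers $v$ with the following property: there is a positive set $\Pset$ of at most $N$ points such that for every tame $F:\Pset\to\RR^L$, some orthonormal $x_1,\dots,x_k\in\Pset$ satisfy
\[
 \|F(x_1)\wedge\dots\wedge F(x_k)\|\le v .
\]
Taking $k$ coordinate vectors shows that $W(N,L,k)\le2^k$.

Examples can be combined by a projection argument, which we take from Zakharov~\cite[Lemma~2.3]{zakharov}.

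\begin{lemma}\label{lem:product}
If $k_1+k_2\le L$ and $N_i\ge k_i\ge1$, then
\[
 W(N_1+N_2,L,k_1+k_2)\le W(N_1,L,k_1)\,W(N_2,L-k_1,k_2).
\]
\end{lemma}
\begin{proof}
Let $\Pset_1,\Pset_2$ witness values $v_1,v_2$ for the two factors. Place them on disjoint sets of coordinates, and let $F$ be tame on their union. Choose orthonormal $x_1,\dots,x_{k_1}\in\Pset_1$ whose images span volume at most $v_1$. Let $H$ be a $k_1$-dimensional subspace containing these images, and let $\Pi$ be the orthogonal projection onto $H^\perp\cong\RR^{L-k_1}$. The map $\Pi F$ is tame, so there are orthonormal $x'_1,\dots,x'_{k_2}\in\Pset_2$ whose images under $\Pi F$ span volume at most $v_2$. All $k_1+k_2$ points are orthonormal, and the volume spanned by their images under $F$ is the product of these two volumes.
\end{proof}

Fix $C_0=2352$. We call $\beta\in[0,k]$ \emph{attainable for $(L,k)$} if $W(N,L,k)\le C_0^kN^{-\beta}$ for all $N\ge k$. The value $0$ is always attainable. Every lower bound in this paper is an application of the next lemma, where we refer to the $k_i$ as the sizes of the \emph{blocks}.

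\begin{lemma}\label{lem:blocks}
Let $2\le k\le d+1$ be a sum of at most four positive integers $k_1,k_2,\dots$, and put $L_i=d+1-k_1-\dots-k_{i-1}$. Suppose that $\beta_i$ is attainable for $(L_i,k_i)$, and let $\beta=\sum_i\beta_i$. Then for all $n\ge4k$,
\[
 D(n,d,k)\ge\kappa\, n^{\beta/(k-1)},\qquad\text{where }\kappa=(9C_0)^{-2}.
\]
\end{lemma}
\begin{proof}
Give each block $\lfloor n/4\rfloor\ge\max\{k,n/8\}$ points. Since $\beta\le k$, Lemma~\ref{lem:product} yields $W(n,d+1,k)<(9C_0)^kn^{-\beta}$. Take a positive set $\Pset$ that witnesses this bound, and add nonnegative unit vectors until it has $n$ points.

Let $f:\Pset\to\RR^d$ be $1$-Lipschitz and fix $x_0\in\Pset$. The map $F(x)=(1,f(x)-f(x_0))\in\RR^{d+1}$ is tame. Hence some orthonormal set $S=\{x_1,\dots,x_k\}\subset\Pset$ satisfies
\[
 (k-1)!\,\vol(f(S))\le\|F(x_1)\wedge\dots\wedge F(x_k)\|\le(9C_0)^kn^{-\beta}.
\]
The first inequality holds because $F(x_1)$ is at distance at least $1$ from the span of the differences $F(x_i)-F(x_1)$. The set $S$ is a regular simplex of side $\sqrt2$, and $(k-1)!\,\vol(S)=\sqrt k\ge1$. As $k/(k-1)\le2$, we get $\rho_f(S)\le(9C_0)^2n^{-\beta/(k-1)}$.
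\end{proof}

Next we describe the complexes. Let $p$ be a prime and $m\ge1$. The complex $K_{p,m}$ has $m+1$ classes of $2p-1$ vertices each. Its faces are the sets with at most one vertex from each class. It has dimension $m$, and it has $(2p)^{m+1}$ faces, counting the empty one. Let $jK_{p,m}$ be the disjoint union of $j$ copies. We realize it as the set of nonnegative unit vectors, with coordinates indexed by the vertices, whose support is a face. Points with pairwise disjoint supports are then orthonormal.

The next lemma passes from continuous maps to finite sets by Matou\v{s}ek's method of extending a map from a net.

\begin{lemma}\label{lem:net}
Let $k=jp\le L$, and suppose that either $r=1$ or $r=2j<p$. Assume that for every continuous $F:jK_{p,m}\to\RR^L$ there are $k$ points with pairwise disjoint supports whose images span a linear space of dimension at most $k-r$. Then $r/m$ is attainable for $(L,k)$.
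\end{lemma}
\begin{proof}
Given $N\ge k$, put $\delta=48p^2(j/N)^{1/m}$. We have $48p^2\le14^p$ and $r\le2j$. Also $j^r\le4^k$ in both cases. Therefore
\[
 3^k\delta^r\le(3\cdot14^2\cdot4)^kN^{-r/m}=C_0^kN^{-r/m},
\]
and it suffices to prove $W(N,L,k)\le3^k\delta^r$. This is trivial if $\delta>1$, so let $\delta\le1$.

In each nonempty closed face choose a maximal $\delta$-separated set, and let $\Pset$ be the union of these sets. By comparing volumes, a $\delta$-separated subset of the unit sphere of $\RR^{m+1}$ has at most
\[
 \frac{(1+\delta/2)^{m+1}-(1-\delta/2)^{m+1}}{(\delta/2)^{m+1}}\le2(m+1)(3/\delta)^m\le(12/\delta)^m
\]
points. Thus $|\Pset|\le j(2p)^{m+1}(12/\delta)^m\le j(48p^2/\delta)^m=N$.

Let $F:\Pset\to\RR^L$ be tame. Extend it by Kirszbraun's theorem and compose with the nearest point projection onto the ball of radius $2$. This gives a tame extension to $jK_{p,m}$. Let $y_1,\dots,y_k$ be the points provided by the assumption. Choose $x_i\in\Pset$ with $\|x_i-y_i\|\le\delta$ and with support contained in that of $y_i$. The $x_i$ are orthonormal.

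Write $F(x_i)=F(y_i)+w_i$, where $\|w_i\|\le\delta$, and expand $F(x_1)\wedge\dots\wedge F(x_k)$. A term with fewer than $r$ of the $w_i$ contains more than $k-r$ of the $F(y_i)$, so it vanishes. The other terms have total norm at most $\sum_{l\ge r}\binom kl2^{k-l}\delta^l\le3^k\delta^r$.
\end{proof}

Finally we recall the configuration space. The \emph{deleted join} $Y_{p,m}$ consists of the tuples $(y_g)_{g\in\ZZ_p}$ of nonnegative vectors with $\sum_g\|y_g\|=1$ whose supports are pairwise disjoint, possibly empty, faces of $K_{p,m}$. The group $\ZZ_p$ acts on it freely by cyclic shifts. A continuous map $F$ on the complex extends continuously to vectors of this kind by
\[
 \widetilde F(y)=\|y\|\,F(y/\|y\|),\qquad \widetilde F(0)=0 .
\]

Within one class of vertices, the pairs $(g,v)$ with $v$ in the support of $y_g$ form a placement of non-attacking rooks on a $p\times(2p-1)$ board. So $Y_{p,m}$ is the join of $m+1$ copies of the chessboard complex of this board. That complex is $(p-2)$-connected~\cite{blvz}, and hence
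\begin{equation}\label{eq:conn}
 Y_{p,m}\text{ is }\bigl(p(m+1)-2\bigr)\text{-connected.}
\end{equation}

\section{Gaussian Distortion}\label{sec:upper}
We first prove the upper bound of Theorem~\ref{thm:main}. The argument is the union bound of~\cite{zou10}, with tail estimates that work for every size.

\begin{theorem}\label{thm:upper}
Let $\Pset$ be a Euclidean set of $n\ge2$ points and let $d\ge1$. There is a linear map $f$ into $\RR^d$ such that every affinely independent $S\subset\Pset$ with $2\le|S|\le d+1$ satisfies
\[
 \frac{n^{-h(d,|S|)}}{2e\bigl(1+3\sqrt{\ln n/d}\bigr)}\le\rho_f(S)\le1 .
\]
\end{theorem}
\begin{proof}
Let $G$ be a matrix with $d$ rows and independent standard normal entries. Fix $S$, and put $k=|S|$, $s=k-1$ and $q=d-k+2$. By~\cite[Lemma~4]{zou10}, which is based on~\cite{mz08}, $\rho_G(S)^{2s}$ is distributed as a product $\prod_{\nu=q}^d\chi^2_\nu$ of independent Chi-square variables.

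Put $X_\nu=(e\chi_\nu^2/\nu)^{1/2}$. The Chernoff bound gives $\Prob{X_\nu\le w}\le w^\nu$ for all $w>0$. For $\nu>q$ it follows that
\[
 \mathbb E X_\nu^{-q}\le1+\int_1^\infty x^{-\nu/q}\,dx\le1+q\le2^q .
\]
Conditioning on all the variables except $X_q$, we obtain
\[
 \Prob{\prod_{\nu=q}^dX_\nu\le w^s}\le w^{sq}\,2^{q(s-1)}\le\tfrac12(2w)^{sq}.
\]
For $w=n^{-h(d,k)}/2$ the right side is $n^{-k}/2$. The geometric mean of $q,\dots,d$ is at least $(d!)^{1/d}\ge d/e$. So $\rho_G(S)\ge w\sqrt d/e$, except with probability $n^{-k}/2$.

In the other direction, the arithmetic--geometric mean inequality shows that $s\rho_G(S)^2$ is stochastically dominated by $\chi^2_{sd}$. By Gaussian concentration, $\rho_G(S)\le\sqrt d+3\sqrt{\ln n}$, except with probability $n^{-9s/2}\le n^{-k}/2$.

The total failure probability is at most $\sum_{k\ge2}\binom nkn^{-k}\le e-2<1$. For a successful $G$, take $f=G/(\sqrt d+3\sqrt{\ln n})$.
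\end{proof}

\section{Subsets of Even Size}\label{sec:even}
When $k$ is even, the Borsuk--Ulam theorem is enough to force one dependence. The next lemma combines the usual proof of the van Kampen--Flores theorem with the grouping of points into pairs that goes back to~\cite{brs}. We claim no novelty for it.

\begin{lemma}\label{lem:even}
Let $k=2j$ and $k\le L\le k(m+1)-1$. For every continuous $F:jK_{2,m}\to\RR^L$ there are $k$ points with pairwise disjoint supports whose images are linearly dependent. Consequently $1/m$ is attainable for $(L,k)$.
\end{lemma}
\begin{proof}
The join of $j$ copies of $Y_{2,m}$ consists of the tuples $(y_{i,g})$, $1\le i\le j$, $g\in\ZZ_2$, with $\sum\|y_{i,g}\|=1$, where $y_{i,0}$ and $y_{i,1}$ are nonnegative and supported on disjoint faces of the $i$th copy of $K_{2,m}$. The $2\times3$ chessboard complex is a hexagon, and exchanging the two rows acts on it antipodally. Our space is a join of $j(m+1)$ hexagons. It is therefore a sphere of dimension $k(m+1)-1\ge L$ with the antipodal action.

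The map $\sum_i\bigl(\widetilde F(y_{i,0})-\widetilde F(y_{i,1})\bigr)$ is odd, so it has a zero. At this zero the nonzero vectors $y_{i,g}$, once normalized, have linearly dependent images. Replace each zero vector by an unused vertex of its copy. Such a vertex exists because each class has three vertices. The last assertion follows from Lemma~\ref{lem:net}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(a)]
The number $m=(d-k+2)/k$ is a positive integer, and $d+1=k(m+1)-1$. Apply Lemmas~\ref{lem:even} and~\ref{lem:blocks} with a single block.
\end{proof}

\section{Proof of Main Theorem}\label{sec:main}
We now force many dependences at once. Let $M(j,a)$ be the number of $j\times j$ matrices of nonnegative integers in which every row and every column sums to $a$. This is a positive integer, and $M(1,a)=1$ and $M(j,1)=j!$.

\begin{theorem}\label{thm:corank}
Let $p$ be an odd prime and let $j,a,m$ be positive integers such that
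\[
 2j<p,\qquad pm\ge2a(p-1),\qquad p\nmid M(j,a).
\]
Put $k=jp$, and let $k\le L\le k-2j+a(p-1)$. Then for every continuous $F:jK_{p,m}\to\RR^L$ there are $k$ points with pairwise disjoint supports whose images span a linear space of dimension at most $k-2j$. Consequently $2j/m$ is attainable for $(L,k)$.
\end{theorem}

For $p=3$, $j=1$ and $F=(1,f)$, the conclusion is that three points have the same image under $f$. Results of that kind are due to Sarkaria~\cite{sarkaria} and to \v{Z}ivaljevi\'c and Vre\'cica~\cite{zv}. In the general case we look for $j$ complex dependences that are orthogonal to each other and to all of their complex conjugates. This turns a condition on real rank into the vanishing of sections of complex line bundles.

\begin{proof}
We may assume that $L=k-2j+a(p-1)$. All cohomology has coefficients in $\FF_p$, and Chern classes are reduced modulo $p$. The standard facts about them that we use can be found in~\cite{husemoller}.

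\medskip\noindent\emph{The base.}
Write $Y=Y_{p,m}$, and let $\omega$ be a primitive $p$th root of unity. Let $\ell$ be the complex line bundle over $Y/\ZZ_p$ associated with the character $g\mapsto\omega^g$. Its first Chern class $u$ is the pullback of a generator of $H^2(B\ZZ_p)$, and all powers of that generator are nonzero. By~\eqref{eq:conn}, the map $H^*(B\ZZ_p)\to H^*(Y/\ZZ_p)$ is injective in degrees up to $p(m+1)-1$. Put $w=a(p-1)+(p-1)/2$. The assumption on $m$ says that $2w\le p(m+1)-1$, so $u^w\ne0$.

Let $\Gamma=\ZZ_p^j$ and $B=Y^j/\Gamma=(Y/\ZZ_p)^j$. Denote by $\ell_i$ and $u_i$ the pullbacks of $\ell$ and $u$ from the $i$th factor. By the K\"unneth formula,
\begin{equation}\label{eq:nonzero}
 u_1^w\cdots u_j^w\ne0\quad\text{in }H^*(B).
\end{equation}
We write a point of $Y^j$ as $y=(y_{i,g})$, where $y_{i,g}$ is supported on the $i$th copy of $K_{p,m}$.

\medskip\noindent\emph{The bundle of coefficients.}
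Index the coordinates of $\CC^k$ by the same pairs $(i,g)$, and let $\Gamma$ permute them in the same way. Then $E=(Y^j\times\CC^k)/\Gamma$ is a complex vector bundle of rank $k$ over $B$. The expressions
\[
 \Phi_y(z)=\sum_{i,g}z_{i,g}\widetilde F(y_{i,g})\in\CC^L,\qquad
 z\cdot z'=\sum_{i,g}z_{i,g}z'_{i,g},\qquad z\cdot\overline{z'}
\]
are $\Gamma$-invariant, so they are defined on the fibres of $E$.

The regular representation of $\ZZ_p$ is the sum of all its characters. Hence $E=\bigoplus_{i=1}^j\bigoplus_{l=0}^{p-1}\ell_i^{\otimes l}$, and its total Chern class is
\[
 c(E)=\prod_{i=1}^j\prod_{l=0}^{p-1}(1+lu_i)=\prod_{i=1}^j\bigl(1-u_i^{p-1}\bigr).
\]
Let $\sigma_b$ be the part of $c(E)^{-1}$ in degree $2b$, with $\sigma_b=0$ for $b<0$. Then
\begin{equation}\label{eq:segre}
 \sigma_b=0\ \text{ unless }(p-1)\mid b,\qquad
 \sigma_{a(p-1)}=H_a\bigl(u_1^{p-1},\dots,u_j^{p-1}\bigr),
\end{equation}
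where $H_a$ is the sum of all monomials of degree $a$.

Let $Z$ be the fibre product over $B$ of $j$ copies of the projective bundle of $E$. A point of $Z$ is a point of $B$ together with $j$ lines $\CC z_1,\dots,\CC z_j$ in the fibre over it. Let $\lambda_1,\dots,\lambda_j$ be the tautological line bundles, and put $t_\mu=c_1(\lambda_\mu^*)$. By the projective bundle theorem, $H^*(Z)$ is a free $H^*(B)$-module on the monomials $\prod_\mu t_\mu^{b_\mu}$ with $0\le b_\mu<k$, and $\sum_{l=0}^kc_l(E)t_\mu^{k-l}=0$ for each $\mu$.

Let $\pi:H^*(Z)\to H^*(B)$ extract the coefficient of $(t_1\cdots t_j)^{k-1}$ in this basis. By the last relation, the coefficient of $t_\mu^{k-1}$ in $t_\mu^{k-1+b}$ obeys the same recursion in $b$ as $\sigma_b$, with the same initial values. Hence, for all $b_\mu\ge1-k$,
\begin{equation}\label{eq:push}
 \pi\Bigl(\prod_\mu t_\mu^{k-1+b_\mu}\Bigr)=\prod_\mu\sigma_{b_\mu}.
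\end{equation}

\medskip\noindent\emph{The equations.}
Consider the following equations on $Z$. Each says that a continuous section of the indicated bundle vanishes.
\[
\begin{array}{llll}
 \text{equation}&\text{range}&\text{bundle}&\text{top Chern class}\\[2pt]\hline\\[-9pt]
 \sum_g\omega^{lg}\|y_{i,g}\|=0\quad&i\le j,\ 1\le l\le\frac{p-1}2\quad&\ell_i^{\otimes(\pm l)}&\pm lu_i\\[4pt]
 \Phi_y(z_\mu)=0&\mu\le j&(\lambda_\mu^*)^{\oplus L}&t_\mu^L\\[4pt]
 z_\mu\cdot z_\nu=0&\mu\le\nu\le j&\lambda_\mu^*\otimes\lambda_\nu^*&t_\mu+t_\nu\\[4pt]
 z_\mu\cdot\overline{z_\nu}=0&\mu<\nu\le j&\lambda_\mu^*\otimes\overline{\lambda_\nu^*}\quad&t_\mu-t_\nu
\end{array}
\]
Suppose that they have a common solution. By the first row and its complex conjugate, all nontrivial Fourier coefficients of $g\mapsto\|y_{i,g}\|$ vanish. So $\|y_{i,g}\|=1/p$ for all $i$ and $g$, and the vectors $x_{i,g}=py_{i,g}$ are $k$ points of $jK_{p,m}$ with pairwise disjoint supports. The matrix of $\Phi_y$ has columns $F(x_{i,g})/p$. It is real, so its kernel contains $z_1,\overline{z_1},\dots,z_j,\overline{z_j}$. By the last two rows, these $2j$ nonzero vectors are pairwise orthogonal for the Hermitian inner product. The matrix therefore has rank at most $k-2j$, as required.

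\medskip\noindent\emph{Existence of a solution.}
If there were no solution, the direct sum of the listed bundles would have a nowhere vanishing section, and its top Chern class would be zero. As $p$ is odd, this class is a nonzero scalar multiple of
\[
 \xi=U\prod_\mu t_\mu^{L+1}\prod_{\mu<\nu}(t_\nu^2-t_\mu^2),\qquad\text{where }U=\prod_iu_i^{(p-1)/2}.
\]
We show that $\xi\ne0$. The last product is the Vandermonde determinant $\det\bigl(t_\mu^{2(\nu-1)}\bigr)_{\mu,\nu\le j}$. Using $L+2j=k+a(p-1)$, we get
\[
 \xi\prod_\mu t_\mu^{2(j-\mu)}=U\det\Bigl(t_\mu^{\,k-1+a(p-1)+2(\nu-\mu)}\Bigr)_{\mu,\nu\le j}.
\]
By~\eqref{eq:push}, $\pi$ maps this class to $U\det\bigl(\sigma_{a(p-1)+2(\nu-\mu)}\bigr)$, a determinant of Thom--Porteous type. For $\mu\ne\nu$ we have $0<2|\nu-\mu|\le2j-2<p-1$. By~\eqref{eq:segre} the matrix is diagonal, and the image equals
\[
 U\cdot H_a\bigl(u_1^{p-1},\dots,u_j^{p-1}\bigr)^j .
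\]
The coefficient of $v_1^a\cdots v_j^a$ in $H_a(v_1,\dots,v_j)^j$ is $M(j,a)$, since each of the $j$ factors contributes one row of a matrix. So the K\"unneth component of the image in multidegree $(2w,\dots,2w)$ is $M(j,a)\,u_1^w\cdots u_j^w$. This is nonzero by~\eqref{eq:nonzero} and the assumption $p\nmid M(j,a)$. Hence $\xi\ne0$.

The last assertion of the theorem follows from Lemma~\ref{lem:net}.
\end{proof}

\begin{remark}
The condition on $m$ cannot be weakened. The $L\times k$ matrices of rank at most $k-r$ have codimension $r(L-k+r)$, while $k$-tuples of points in an $m$-dimensional complex have $km$ degrees of freedom. If $km<r(L-k+r)$, a generic polynomial map of degree $k$ has rank greater than $k-r$ on every $k$ distinct points. For $r=2j$ and $L=k-2j+a(p-1)$, this inequality reads $pm<2a(p-1)$. The same count shows that the assumption of Lemma~\ref{lem:net} forces $r/m\le\sqrt k$, which is why our bound levels off when $d-k=O(\sqrt d)$.
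\end{remark}

Small sizes of either parity are handled by one more lemma.

\begin{lemma}\label{lem:short}
For every $2\le s\le d+1$ there are one or two blocks as in Lemma~\ref{lem:blocks}, of total size $s$, whose attainable exponents sum to at least $s/(d+2)$.
\end{lemma}
\begin{proof}
Let $k'$ be even with $2\le k'\le L\le d+1$. Lemma~\ref{lem:even} applies with $m=\lfloor L/k'\rfloor$, and it gives an exponent $1/m\ge k'/(d+2)$ for $(L,k')$. This settles even $s$.

For odd $s$, begin with a block of size $3$. Theorem~\ref{thm:corank} applies with $L=d+1$, $p=3$, $j=1$, $a=\lceil d/2\rceil$ and $m=\lceil4a/3\rceil\le(2d+4)/3$. It gives the exponent $2/m\ge3/(d+2)$. If $s>3$, continue with a block of the even size $s-3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(b)]
Choose $s\in\{0,2,3,5\}$ with $s\equiv d+2\pmod4$, and write $d-s=4b+2$. Since $d\ge8$, we have $b\ge1$. We use at most four blocks.

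If $s>0$, begin with the blocks of Lemma~\ref{lem:short}. The remaining dimension is $d+1-s=4b+3$. Next take a block of size $2b+2$. By Lemma~\ref{lem:even} with $m=1$, it attains the exponent $1$, and it leaves dimension $2b+1$. Finish with a block of size $2$, which attains $1/b$ by Lemma~\ref{lem:even} with $m=b$.

The total size is $k=s+2b+4=(d+s)/2+3$. This is at most $\lfloor d/2\rfloor+6$ and at most $d+1$, and it equals $d/2+3$ when $d\equiv2\pmod4$. The total exponent is $\beta\ge\frac{s}{d+2}+1+\frac4{d-s-2}$, whereas $\frac{2(k-1)}d=1+\frac{s+4}d$. Hence
\[
 \beta-\frac{2(k-1)}d\ \ge\ \frac{4(s+2)}{d(d-s-2)}-\frac{2s}{d(d+2)}\ >\ 0 .
\]
Lemma~\ref{lem:blocks} gives the claim with $\gamma=\beta/(k-1)$.
\end{proof}

It remains to choose the parameters for general $k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound follows from Theorem~\ref{thm:upper}. For the lower bound, put
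\[
 q=d-k+2,\qquad Q=q+\sqrt{2k},\qquad A=\lceil3/\varepsilon\rceil\ge4 .
\]
Note that $Q\ge\sqrt q+\sqrt k\ge\sqrt d$. By Lemma~\ref{lem:blocks}, it suffices to find at most four blocks of total size $k$ and total exponent at least $(1-\varepsilon)k/Q$.

If $k\le Q/A$, then $d+2=q+k\le(1+1/A)Q$, and Lemma~\ref{lem:short} provides such blocks.

Now suppose that $k>Q/A$. Set $a=1$ if $k\ge AQ$, and $a=A^2$ otherwise. In both cases $ka/Q\ge A$. If $d$ is large in terms of $A$, the prime number theorem gives an odd prime $p$ with
\[
 (1+1/A)\,Q/a\ \le\ p\ \le\ (1+2/A)\,Q/a .
\]
Let $j=\lfloor k/p\rfloor$ and $m=2a$. Then
\[
 j\ \ge\ \Bigl(1-\frac2A\Bigr)\frac{ka}Q-1\ \ge\ \Bigl(1-\frac3A\Bigr)\frac{ka}Q\ >\ 0,
\]
so $j\ge1$ and $2j/m\ge(1-\varepsilon)k/Q$.

Use a first block of size $k-jp$ and exponent $0$, omitted if $k=jp$. Follow it with a block of size $jp$, which lives in dimension $d+1-(k-jp)=jp+q-1$. Clearly $pm\ge2a(p-1)$. By Theorem~\ref{thm:corank}, this block attains $2j/m$ provided that
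\begin{equation}\label{eq:check}
 2j<p,\qquad p\nmid M(j,a),\qquad q-1+2j\le a(p-1).
\end{equation}

If $a=1$, then $2j\le2k/Q\le\sqrt{2k}$, and so $q+2j\le Q\le p$. As $q\ge1$, this gives the first and third conditions. The second holds because $M(j,1)=j!$ and $j<p$.

If $a=A^2$, then $j\le ka/Q<A^3$. Thus $2j$ and $M(j,a)$ are positive integers bounded in terms of $A$, while $p\ge\sqrt d/A^2$. The first two conditions follow for large $d$. So does the third, because
\[
 a(p-1)\ \ge\ Q+Q/A-A^2\ \ge\ q+\sqrt d/A-A^2\ \ge\ q+2A^3 .
\]
In both cases~\eqref{eq:check} holds for all $d\ge d_0$, where $d_0$ depends only on $\varepsilon$.
\end{proof}

\end{document}
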